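# Discrete Approximation of Martingale Ambiguity Sets over Long Horizons: The Optimal Exponent in the Plane Is 4/11

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Pichler and Xu showed that, under a Slater condition, a one-stage ambiguity set with Lipschitz moment functions can be discretized with a Kantorovich error proportional to the covering radius of the support. This gives the rate $N^{-1/d}$ for $N$ points in dimension $d$. We ask how much of this rate survives when the number of stages is unrestricted. The ambiguity set consists of all martingales in a cube of dimension $d\ge2$, one support serves all stages, and paths are compared in the maximum norm. Up to logarithmic factors, the worst-case error is $N^{-1/(2d)}$ for a uniform grid and, with high probability, $N^{-1/(2d-1)}$ for a uniform random sample. No support does better than $N^{-4/(4d+3)}$, again up to logarithms. In the plane, a support built from Farey fractions attains this exponent, so the optimal exponent is $4/11$.

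**Keywords:** discretization of ambiguity set, conditional moment conditions, martingale, Kantorovich metric, Farey fractions

**Classification:** 90C15, 90C31, 60G42

## 1 Introduction

A distributionally robust optimization (DRO) problem is often solved by restricting its probability measures to a finite support. Liu, Pichler and Xu [13, Theorem 12] quantify the resulting error for one-stage problems on a bounded domain. With Lipschitz moment functions and a Slater condition, the error is at most a multiple of the covering radius $\beta$ of the support. For multistage problems they introduce conditional moment conditions [13, (46)], but obtain no comparable estimate.

In this paper we study the most basic of these conditions,
$$\mathbb E_P[\xi_{t+1}\mid \xi_0,\dots,\xi_t]=\xi_t,\qquad t=0,\dots,T-1, \tag{1}$$
with states in $\Xi=[-1,1]^d$. We restrict all states to one set $S\subset\Xi$ of $N$ points and keep (1) exactly. For fixed $T$ the error is again $O(\beta)$, with a constant depending on $T$. Our question is which accuracy $N$ points can guarantee for all $T$, and where they should be placed.

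Liu, Yuan and Zhang [14] extend the one-stage theory to equality constraints. For martingales, Guo and Obłój [6] and Zhou, Blanchet and Glynn [19] discretize after relaxing (1). The closest work is that of Jourdain and Pagès [9], who preserve (1) by unbiased rounding (dual quantization). Their estimate concerns a given process and has one error term per stage. Pflug and Pichler [16] and He and Yuan [8] approximate a given process by finitely many scenarios in the nested distance.

It is classical that degenerate diffusions need long jumps on a grid; see Motzkin and Wasow [15], Reisinger [17], and the stencils of length $\sqrt\beta$ in Debrabant and Jakobsen [2]. Our grid example is an instance of this obstruction. We know of no earlier bounds for the whole ambiguity set that are uniform in $T$, and of no such obstruction for arbitrary supports.

Our contributions are as follows.

- We show that the one-stage rate is unattainable for long horizons. For $d\ge2$, every $N$-point support has error at least $N^{-4/(4d+3)}(\log N)^{-C}$ (Theorem 11).
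- In the plane we construct a support with error $O(N^{-4/11}\log N)$ for all horizons (Theorem 7). This matches the lower bound up to logarithms.
- We show that every support has error $O(\sqrt\beta\log(1/\beta))$. For $d\ge2$ the exponent $1/2$ is sharp on grids, while random supports are polynomially better (Corollary 5 and Theorem 9).

The table lists the exponents $\gamma$ of the error $N^{-\gamma}$, ignoring logarithms.

| Support | One stage | All horizons, $d=2$ | All horizons, $d\ge3$ |
|---|---|---|---|
| Uniform grid | $1/d$ | $1/4$ | $1/(2d)$ |
| Uniform random sample | $1/d$ | $1/3$ | $1/(2d-1)$ |
| Best $N$ points | $1/d$ | $4/11$ | between $1/(2d-1)$ and $4/(4d+3)$ |

We work with the Kantorovich metric. The lower bounds therefore hold also for the nested distance built on the same path metric, which is larger. The upper bounds control optimal values when the decision is taken before the process is observed (Section 5). We do not claim them for problems with recourse.

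**Notation.** We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the open ball, $\langle\mu,u\rangle=\int u\,d\mu$, and $\Delta Y_t=Y_t-Y_{t-1}$. Superscripts on processes denote coordinates. Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$ unless stated otherwise. The convex 1-Lipschitz functions on $\mathbb R^d$ form the class $\mathcal U$.

## 2 Metrics and martingale ambiguity sets

For probability measures on $\Xi^{T+1}$ let
$$\mathsf{dl}_K(P,Q):=\inf\mathbb E\max_{0\le t\le T}|M_t-Y_t|,$$
where the infimum is over all couplings of $M\sim P$ and $Y\sim Q$. Let $\mathcal C^T$ be the set of measures satisfying (1). For a finite nonempty $S\subset\Xi$, let $\mathcal C^T_S$ consist of those supported on $S^{T+1}$. The Hausdorff distance between the two sets, and its worst case over horizons, are
$$\mathbb H_T(S):=\sup_{P\in\mathcal C^T}\inf_{Q\in\mathcal C^T_S}\mathsf{dl}_K(P,Q),\qquad \mathbb H(S):=\sup_T\mathbb H_T(S).$$
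A martingale can be extended by constant steps, so $\mathbb H_T(S)$ is nondecreasing in $T$. The first value $\mathbb H_0(S)$ is the covering radius $\beta:=\max_{x\in\Xi}\min_{s\in S}|x-s|$.

A point at distance at least $3\beta$ from the boundary of $\Xi$ is a convex combination of points of $S$ within distance $3\beta$. After shrinking $M$ slightly, we may thus take $Y_{t+1}$ to be an unbiased rounding of $Y_t+\Delta M_{t+1}$, as in [9]. This gives $\mathbb H_T(S)\lesssim(T+1)\beta$, which says nothing about $\mathbb H(S)$.

We shall use the following duality of Gozlan, Roberto, Samson and Tetali [5]. For finitely supported probability measures $\mu,\nu$ on $\mathbb R^d$,
$$\sup_{u\in\mathcal U}\langle\mu-\nu,u\rangle=\min_{p}\sum_y\mu(y)\Big|\sum_{y'}p(y,y')(y'-y)\Big|, \tag{2}$$
where $p$ ranges over the Markov kernels carrying $\mu$ to $\nu$.

## 3 Discrete approximation of the ambiguity set

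### 3.1 An error bound independent of the horizon

We first reduce the problem to a static one: extending a convex function from a discrete set in a way that is monotone, almost local, and almost preserves convexity. Let
$$\mathcal A_hg(x):=\frac1{2d}\sum_{i=1}^d\big(g(x+he_i)+g(x-he_i)-2g(x)\big).$$
For continuous $g$ and $q$, we write $\nabla^2g\succeq-qI$ if at every $x$ some $C^2$ function touches $g$ locally from below and has Hessian at least $-q(x)I$ at $x$. This implies the same inequality for distributions. Indeed, $g+\bar q|\cdot|^2/2$ is convex on every ball where $q\le\bar q$, and a partition of unity gives the claim.

**Assumption 1 (Extension operator).** The set $\Gamma\subset\mathbb R^d$ is locally finite, and $0<h\le1/2$. There are a constant $K$ and a possibly nonlinear map $\Phi:\mathcal U\to C(\mathbb R^d)$ with $\Phi0=0$ such that, for all $u,v\in\mathcal U$:

(a) for every $x$ there is a probability measure $\mu$ on $\Gamma$ with
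$$\int e^{|s-x|/2}\mu(ds)\le K\quad\text{and}\quad\Phi u(x)-\Phi v(x)\le\langle\mu,u-v\rangle;$$

(b) $\Phi u$ is $K$-Lipschitz;

(c) $\nabla^2\Phi u\succeq-\frac{h^2}{d}(\mathcal A_1\Phi u)I$.

**Theorem 2 (Error bound).** *Suppose that Assumption 1 holds and that $h\Gamma\cap\operatorname{int}\Xi\subset S$. Then $\mathbb H(S)\le Ch\log(1/h)$, where $C$ depends only on $d$ and $K$.*

*Proof.* Constants in this proof may depend on $K$, and we may assume that $h$ is small. Replace $\Gamma$ by $h\Gamma$ and $\Phi u(x)$ by $h\,\Phi(u(h\,\cdot)/h)(x/h)$. The exponent in (a) becomes $|s-x|/(2h)$, and (c) becomes $\nabla^2\Phi u\succeq-\frac1d(\mathcal A_h\Phi u)I$. By (a), $\Phi$ commutes with adding constants, and every point is within $2h\log K$ of $\Gamma$. Put $R:=14h\log(1/h)$.

*Step 1: localization.* Define
$$\Psi u(x):=\max\big\{\Phi v(x)-h^3|x-z|^2:\ |x-z|\le R,\ v\in\mathcal U,\ v\le u\text{ on }\Gamma\cap B(z,2R)\big\}.$$
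By (a), $\Phi v(x)=v(x)+O(h)$, and $\Phi v(x)$ is continuous under locally uniform convergence in $\mathcal U$. The maximum therefore exists by the Arzelà–Ascoli theorem. Adding a constant to $v$ shows that, for $u,u'\in\mathcal U$,
$$\min_{\Gamma\cap B(x,3R)}(u-u')\le\Psi u(x)-\Psi u'(x). \tag{3}$$

If $(v,z)$ is admissible, then $v\le u$ on the nonempty set $\Gamma\cap B(x,R)$. Hence $(v-u)(s)\le4|s-x|$ for $|s-x|\ge R$, and (a) gives $\Phi v(x)\le\Phi u(x)+h^6$. Since $(u,x)$ is admissible, we have $\Phi u\le\Psi u\le\Phi u+h^6$, and a maximizer satisfies $|x-z|\le h^{3/2}$.

A maximizer at $x$ thus stays admissible throughout $B(x,R/2)$. On this ball, $\Phi v-h^3|\cdot-z|^2$ lies below $\Psi u$, with equality at $x$. It follows that $\Psi u$ is $(K+1)$-Lipschitz and that $\mathcal A_h\Psi u(x)\ge\mathcal A_h\Phi v(x)-h^5$. Consequently
$$\nabla^2\Psi u\succeq-\Big(\frac1d\mathcal A_h\Psi u+3h^3\Big)I. \tag{4}$$

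*Step 2: perturbing the martingale.* Let $M$ have its law in $\mathcal C^T$. Conditioning $M_t$ on a fine rounding of $(M_0,\dots,M_t)$ gives a finitely valued martingale arbitrarily close to $M$. At a cost $O(R)$, we may therefore assume that $M$ takes finitely many values, all in $(1-7R)\Xi$.

Generate the successive steps of $M$ from the unit-time increments of a Brownian motion. Conditional expectations of $M_T$ then extend $M$ to a continuous martingale on $[0,T]$ in the same cube. Its quadratic variation $q:=\operatorname{tr}\langle M\rangle$ satisfies $\mathbb E[q_T-q_\tau\mid\mathcal F_\tau]\le d$ for stopping times $\tau\le T$.

Let $X=M+O$, where $O$ starts at zero and jumps at rate $dq/(2d)$, by independent vectors uniform on $\{\pm he_i\}$. Stop the jumps at the time $\sigma$ of the $k$-th one, where $k=\lceil3\log_2(1/h)\rceil$. After any jump, a further one occurs with conditional probability at most $1/2$. Thus $|O|\le R$ and $\mathbb P(\sigma\le T)\le h^3$.

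Let $g$ be a mollification of $\Psi u$, which again satisfies (4). By Itô's formula, the drift of $g(X_s)$ is
$$\tfrac12\operatorname{tr}\big(\nabla^2g\,d\langle M\rangle\big)+\mathbb 1_{s\le\sigma}\,\mathcal A_hg\,\frac{dq}{2d}\ \ge\ -C(h^3+\mathbb 1_{s>\sigma})\,dq.$$
The histories $\omega_t$ of $(M,X)$ at integer times form a finite tree. Let $u_t\in\mathcal U$ depend on $\omega_t$. Integrating over $[t,t+1]$, summing, and removing the mollification, we get
$$\sum_{t<T}\mathbb E\big[\Psi u_t(X_t)-\Psi u_t(X_{t+1})\big]\le Ch^3. \tag{5}$$

*Step 3: minimax.* Assign to each node $\omega_t$ a probability measure $\mu_t$ on $\Gamma\cap B(X_t,3R)\subset S$. Set
$$\Lambda(\mu,u):=\sum_{t<T}\mathbb E\langle\mu_t-\mu_{t+1},u_t\rangle.$$
With $u_{-1}=u_T=0$, the bounds (3), (5) and $0\le\Psi0\le h^6$ give
$$\min_\mu\Lambda(\mu,u)=\sum_{t=0}^T\mathbb E\min_{\Gamma\cap B(X_t,3R)}(u_t-u_{t-1})\le Ch^3.$$
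Only the restrictions of the $u_t$ to $S$, modulo constants, enter $\Lambda$. The finite-dimensional minimax theorem therefore provides a single family $\mu$ with
$$\sum_{t<T}\mathbb E\sup_{u\in\mathcal U}\langle\mu_t-\nu_t,u\rangle\le Ch^3,\qquad\nu_t:=\mathbb E[\mu_{t+1}\mid\omega_t]. \tag{6}$$

*Step 4: coupling.* We use the intertwining construction of Diaconis and Fill [3]. Draw $\omega_0$, and then $Y_0\sim\mu_0$. Given $(\omega_t,Y_t)$, draw $Y_{t+1}$ from a kernel that is optimal in (2) for $(\mu_t,\nu_t)$. Then choose the child $\omega'$ of $\omega_t$ with probability
$$\mathbb P(\omega'\mid\omega_t)\,\mu_{\omega'}(Y_{t+1})/\nu_t(Y_{t+1}).$$
By induction, $(\omega_t,Y_t)$ equals $(\omega,y)$ with probability $\mathbb P(\omega)\mu_\omega(y)$. So $M$ keeps its law, and $|Y_t-M_t|\le4R$ for all $t$. By (2) and (6), the drifts $b_t:=\mathbb E[\Delta Y_{t+1}\mid\omega_t,Y_t]$ of this Markov chain satisfy $\mathbb E\sum_t|b_t|\le Ch^3$.

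*Step 5: restoring feasibility.* For each unit vector $\theta$, the set $S$ has a point within $R/2$ of $Y_t+\frac32R\theta$. Hence the convex hull of $S$ contains the closed ball of radius $R$ about $Y_t$.

At stage $t$, intervene with probability $|b_t|/(R+|b_t|)$. An intervention moves to a random point of $S$ with mean $Y_t-Rb_t/|b_t|$ and stays there forever. This cancels the drift, so the modified process has its law in $\mathcal C^T_S$. It differs from $Y$ with probability at most $Ch^3/R$. Its expected maximal distance from $M$ is thus $O(R)$. □

The last step applies, at each node, the mixing argument of Robinson [18] that underlies Hoffman's lemma in [13, Theorem 2]. The earlier steps make the total residual small regardless of $T$.

### 3.2 Nets and random supports

Let $\varphi$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2})$. It satisfies $\varphi(x+z)\le e^{|z|}\varphi(x)$ and $|\nabla^k\varphi|\lesssim\varphi$ for $k\le4$. For a nonnegative measure $m$ of polynomial growth, it follows that
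$$m*\varphi(x+z)\le e^{|z|}\,m*\varphi(x),\qquad|\nabla^k(m*\varphi)|\lesssim m*\varphi\quad(k\le4). \tag{7}$$

**Lemma 3.** *Let $u\in\mathcal U$, $U=u*\varphi$ and $G=\operatorname{tr}\nabla^2U$. For $r\le1$ define, almost everywhere,*
$$\operatorname{osc}_ru(y):=\max_{|z|\le r}\big(u(y+z)-u(y)-\nabla u(y)\cdot z\big).$$
*Then $|\nabla^kU|\lesssim G$ for $k=2,3,4$. Moreover, $\mathcal A_1U\asymp G$ and $(\operatorname{osc}_ru)*\varphi\lesssim r^2G$.*

*Proof.* The Hessian of $u$ is a positive semidefinite measure, whose entries are dominated by its trace. The first two claims follow from this, (7) and Taylor's formula.

The expression maximized in $\operatorname{osc}_ru$ is nonnegative and convex in $z$. Its maximum is therefore at most $2^d$ times its average over $B(0,2r)$. After convolution with $\varphi$, this average becomes the average of $U(x+z)-U(x)$, which is $O(r^2G(x))$. □

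A *tube* of length $h$ and radius $\tau$ is the closed $\tau$-neighborhood of a segment of length $h$.

**Theorem 4.** *There is $c_0=c_0(d)>0$ with the following property. If $h\le1/2$ and $S$ meets every tube in $\Xi$ of length $h$ and radius $c_0h^2$, then $\mathbb H(S)\lesssim h\log(1/h)$.*

*Proof.* Add to $S$ the points of a sufficiently fine lattice outside $\Xi$, and dilate by $1/h$. The resulting set $\Gamma$ meets every tube of length $1$ and radius $\delta:=2c_0h$. We may assume $\delta\le1/6$.

Let $\bar u(y)$ be the infimum of $\langle\mu,u\rangle$ over finitely supported probability measures on $\Gamma$ with mean $y$. Define $\hat u(y)$ in the same way, using only points within distance $4$ of $y$. Such measures exist because every unit ball meets $\Gamma$. We have $u\le\bar u\le\hat u\le u+4$. The function $\bar u$ is convex, hence lies in $\mathcal U$, and it equals $u$ on $\Gamma$. We claim that
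$$\hat u-\bar u\le\operatorname{osc}_{6\delta}\bar u\quad\text{almost everywhere}. \tag{8}$$

Fix a point of differentiability of $\bar u$. After translating and subtracting the tangent, the point is $0$ and $\bar u\ge\bar u(0)=0$. Let $s\in\Gamma$ with $|s|>4$, and put $\theta=s/|s|$. For each unit vector $f\perp\theta$, the tube around $[\theta,2\theta]+2\delta f$ contains a point $t\theta+z\in\Gamma$ with
$$1\le t\le2,\qquad |z|\le3\delta,\qquad z\cdot f>0.$$
By separation in $\theta^\perp$, some probability measure $\nu_s$ on these points has mean $r\theta$, with $1/2\le r\le3$. At each of the points, convexity gives
$$\bar u(t\theta+z)\le\tfrac12\bar u(2t\theta)+\tfrac12\bar u(2z)\le\frac2{|s|}\bar u(s)+\operatorname{osc}_{6\delta}\bar u(0).$$

Now take $\mu$ with mean $0$ and $\langle\mu,\bar u\rangle\le\varepsilon$. Replace each unit of mass at a point $s$ with $|s|>4$ by $(|s|/r)\nu_s$. The first moment stays zero and the total mass does not decrease. Normalizing gives $\hat u(0)\le4\varepsilon+\operatorname{osc}_{6\delta}\bar u(0)$, which proves (8).

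Set $\Phi u:=\hat u*\varphi$. If $\mu_y$ is a measurably chosen minimizer for $\hat v(y)$, then $\hat u(y)-\hat v(y)\le\langle\mu_y,u-v\rangle$. Integrating gives (a). Condition (b) follows from $|\hat u-u|\le4$.

Finally, let $G=\operatorname{tr}\nabla^2(\bar u*\varphi)$. By (7), (8) and Lemma 3, the function $\Phi u-\bar u*\varphi$ and its Hessian are $O(\delta^2G)$. Thus $\nabla^2\Phi u\succeq-C\delta^2GI$ and $\mathcal A_1\Phi u\ge cG$ for small $c_0$. Decreasing $c_0$ further yields (c), and Theorem 2 applies. □

**Corollary 5.**

*(i) If $S$ has covering radius $\beta\le1/2$, then $\mathbb H(S)\lesssim\sqrt\beta\log(1/\beta)$.*

*(ii) If $S$ consists of $N\ge2$ independent uniform points of $\Xi$, then with probability at least $1-1/N$,*
$$\mathbb H(S)\lesssim\Big(\frac{\log N}{N}\Big)^{1/(2d-1)}\log N.$$

*Proof.* Only small $\beta$ and large $N$ need consideration. For (i), take $h=\sqrt{\beta/c_0}$.

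For (ii), consider the tubes in $\Xi$ of radius $c_0h^2/2$ and length at least $h/2$ whose axes have endpoints in $h^3\mathbb Z^d$. There are $O(h^{-6d})$ of them, and every tube in Theorem 4 contains one. Each is missed by $S$ with probability at most $\exp(-cNh^{2d-1})$. Take $h^{2d-1}=C\log N/N$. □

### 3.3 A Farey support in the plane

In the plane we can save points by placing them where many lines meet. Similar configurations appear in the incidence theory of well-spaced tubes; see Guth, Solomon and Wang [7].

For small $\eta,\delta>0$ put
$$w=\sqrt{\eta\delta},\qquad\ell=\sqrt{\eta/\delta},\qquad n=\lceil4/\sqrt\delta\rceil.$$
For $j\in\mathbb Z$ choose a fraction $p_j/q_j\in[j/n,(j+1)/n]$ with least denominator. Let $\Gamma$ be the union of
$$\bigcup_{j\in\mathbb Z}\ \{\ell p_j/q_j\}\times(w/q_j)\mathbb Z \tag{9}$$
and its reflection in the diagonal.

For integers $i,k$, the line $x_2=wi+\delta kx_1$ passes through a point of every column in (9), because $\delta\ell=w$. Take these lines with $|\delta k|\le1$, together with their reflections. We obtain a finite set $\mathcal E$ of unit vectors with two properties:

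- Every direction is within angle $\delta$ of $\pm\mathcal E$.
- For each $e\in\mathcal E$ there is a family of lines parallel to $e$, spaced at most $w$ apart, along which $\Gamma$ has gaps of at most $\sqrt\eta$.

The following estimate is due to Kruyswijk and Meijer [11]. We include a short proof.

**Lemma 6.** $\sum_{j=0}^{n-1}q_j\lesssim n^{3/2}$.

*Proof.* If $q_j>Q$, the $j$-th interval lies between consecutive Farey fractions of order $Q$. Their denominators $b\le b'$ satisfy $b+b'>Q$, so the gap has length $1/(bb')\le2/(bQ)$. It also has length at least $1/n$, so $b\le2n/Q$. Each $b$ accounts for at most $2b$ gaps in $[0,1]$, and these gaps therefore have total length at most $8n/Q^2$. Hence at most $\min\{n,8n^2/Q^2\}$ indices have $q_j>Q$. Sum over $Q$. □

**Theorem 7 (Upper bound in the plane).** *Let $d=2$. For every sufficiently large $N$ there is a set $S\subset\Xi$ of at most $N$ points with $\mathbb H(S)\lesssim N^{-4/11}\log N$.*

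*Proof.* We choose absolute constants $\kappa$, $\eta$ and $c_1$ in this order, each sufficiently small. Put $\delta=c_1h$ and $S=h\Gamma\cap\Xi$. By Lemma 6,
$$|S|\lesssim\frac{n^{3/2}}{h^2\ell w}=O(h^{-11/4}).$$
By Theorem 2, it remains to verify Assumption 1. In the rest of the proof, implied constants do not depend on $\kappa,\eta,c_1$.

*Step 1: the operator.* Fix $u\in\mathcal U$, with $U$ and $G$ as in Lemma 3. For $e\in\mathcal E$, subscripts $1$ and $2$ denote derivatives along $e$ and $e^\perp$.

On each line of the family for $e$, interpolate $u$ linearly between the points of $\Gamma$. Then interpolate linearly between adjacent lines, in the direction $e^\perp$. Call the result $I_eu$. Each of its values is an average of values of $u$ at points of $\Gamma$ within distance $2$, and $I_eu$ is convex along $e$. Set
$$W:=(I_eu)*\varphi,\qquad\Theta:=(W_{11},W_{12},\delta W_{22}),$$
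$$F_eu:=W-\kappa|\Theta|,\qquad\Phi u:=\max_{e\in\mathcal E}F_eu.$$

We can write $F_eu=\min_{|\theta|\le1}(I_eu)*\varphi^\theta$, where
$$\varphi^\theta=\varphi-\kappa(\theta_1\varphi_{11}+\theta_2\varphi_{12}+\delta\theta_3\varphi_{22}).$$
For small $\kappa$, this is a probability density with $\varphi^\theta+|\nabla\varphi^\theta|\lesssim\varphi$, which gives (b). For (a), choose $e$ maximizing $F_eu(x)$ and $\theta$ attaining $F_ev(x)$. Then
$$\Phi u(x)-\Phi v(x)\le\big(I_e(u-v)\big)*\varphi^\theta(x).$$
If $u$ is affine, then $\Phi u=u$ and (c) is trivial. Otherwise $G>0$ everywhere, as we assume from now on.

*Step 2: the interpolation error.* Put $p_e:=|(U_{11},U_{12},\delta U_{22})|$, so that $U_{11}+\delta G\lesssim p_e\le G$. Let $u'$ interpolate $u$ between adjacent lines, using its exact values on the lines. Then $u'$ is convex along $e$, and
$$0\le u'-u\le\operatorname{osc}_wu,\qquad0\le I_eu-u'\le u'(\cdot+\sqrt\eta\,e)+u'(\cdot-\sqrt\eta\,e)-2u'.$$
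Lemma 3 gives $(u'-u)*\varphi\lesssim\eta\delta G$. By (7),
$$(I_eu-u')*\varphi\lesssim\eta\,(u'*\varphi)_{11}\lesssim\eta(U_{11}+\delta G).$$
One more application of (7) yields
$$|\nabla^k(W-U)|\lesssim\eta\,p_e,\qquad0\le k\le4. \tag{10}$$
In particular $|\Theta|=(1+O(\eta))p_e>0$, so $F_eu$ is smooth. If $\eta$ is small compared with $\kappa$, then
$$U-2\kappa p_e\le F_eu\le U-\tfrac12\kappa p_e. \tag{11}$$
Thus $|\Phi u-U|\le2\kappa G$. For small $\kappa$, Lemma 3 and (7) now give
$$\mathcal A_1\Phi u\ge cG. \tag{12}$$

*Step 3: the Hessian of $W$.* Fix $x$ and a maximizing direction $e$. Write $p=p_e(x)$, and let $\lambda$ be the least eigenvalue of $\nabla^2U(x)$. A direction $e'$ within angle $\delta$ of a corresponding eigenvector has $p_{e'}\le\lambda+2\delta G$. By (11) and the maximality of $e$,
$$p\lesssim\lambda+\delta G.$$
Let $a:=W_{11}\ge0$ and $Q(z):=(a+\delta^2G)z_1^2+Gz_2^2$. We claim that, at $x$,
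$$\nabla^2W(z,z)\ge cQ(z)-C\delta^2G|z|^2. \tag{13}$$

Suppose first that $\lambda\ge\delta G$. Then $p\lesssim\lambda$, so (10) gives $\nabla^2W\succeq\frac12\nabla^2U$. Also $a+\delta^2G+U_{11}\lesssim\lambda$, and
$$U_{22}z_2^2\le2\nabla^2U(z,z)+2U_{11}z_1^2.$$
Since $\lambda|z|^2\le\nabla^2U(z,z)$, we get $Q(z)\lesssim\nabla^2U(z,z)$, which proves (13).

Suppose now that $\lambda<\delta G$. Then $p\lesssim\delta G$, so $|W_{12}|\lesssim\delta G$ and $W_{22}\ge G/2$. In this case (13) follows from
$$2|W_{12}z_1z_2|\le\tfrac14Gz_2^2+C\delta^2Gz_1^2.$$

*Step 4: the Hessian of the penalty.* Since $I_eu$ is convex along $e$, (7) bounds the first two derivatives of $a$ by $Ca$, and $a\lesssim p$. The Cauchy–Schwarz inequality for the measure $\nabla^2u$ gives $|U_{122}|\lesssim\sqrt{U_{11}U_{22}}$. With (10), this gives $|W_{122}|\lesssim\sqrt{pG}$. All derivatives of $W$ of orders two to four are $O(G)$. Therefore
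$$|\partial_1\Theta|\lesssim a+\delta\sqrt{pG},\qquad|\partial_2\Theta|\lesssim\sqrt{pG},$$
$$|\partial_{11}\Theta|\lesssim a,\qquad|\partial_{12}\Theta|\lesssim a+\delta G,\qquad|\partial_{22}\Theta|\lesssim G.$$
It follows that
$$\nabla^2|\Theta|(z,z)\le|\partial_z^2\Theta|+\frac{|\partial_z\Theta|^2}{|\Theta|}\lesssim Q(z).$$
For small $\kappa$, (13) now gives $\nabla^2F_eu(x)\succeq-C\delta^2G(x)I$. The function $F_eu$ touches $\Phi u$ from below at $x$. Together with (12), this proves (c) when $c_1$ is small. □

## 4 Lower bounds

Throughout this section $d\ge2$.

### 4.1 Test martingales

Put $L:=1/(10\sqrt T)$. Let $g_1,\dots,g_T$ be independent symmetric variables of variance $L^2$, and fix slopes $0\le m_0\le\dots\le m_T\le1$. Start from a point $M_0\in\Xi$ whose first two coordinates vanish, and set
$$\Delta M_t=g_t\,(1,m_t,0,\dots,0). \tag{14}$$
Suppress the step if $|g_t|$, $|M^1_{t-1}|$ or $|M^2_{t-1}|$ exceeds $1/2$. By symmetry, $M$ is a martingale in $\Xi$. The inequalities of Chebyshev and Kolmogorov show that some step is suppressed with probability at most $12TL^2=0.12$.

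Fix $A\ge4$. Let $Y$ have its law in $\mathcal C^T$ and be coupled with $M$ so that $D:=Y-M$ satisfies
$$\mathbb E\max_t|D_t|\le\frac L{10A}. \tag{15}$$
If $\mathbb H_T(S)<L/(10A)$, there is such a process with values in $S$. Let $\mathcal G$ be the event that no step is suppressed and $\max_t|D_t|\le L/A$. Then $\mathbb P(\mathcal G)\ge3/4$.

Define $Z_t\in\mathbb R^{d-1}$ to have first coordinate
$$Y^2_0-m_0Y^1_0+\sum_{i=1}^t(\Delta Y^2_i-m_i\Delta Y^1_i)=D^2_t-m_tD^1_t+\sum_{i<t}(m_{i+1}-m_i)D^1_i \tag{16}$$
and remaining coordinates $D^3_t,\dots,D^d_t$. Whatever the coupling, $Z$ is a martingale in the filtration of $Y$. By (16), $|Z_t|\le3\max_i|D_i|$.

**Lemma 8.** *Under (15), any deterministic times $t_0<\dots<t_k\le T$ satisfy*
$$\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{i=1}^k|Z_{t_i}-Z_{t_{i-1}}|^2\Big]\le\frac{2L^2}{A^2}.$$

*Proof.* This is a form of an inequality of Burkholder [1]. Let $\lambda=3L/A$. Set $\psi(z)=|z|^2$ for $|z|\le\lambda$, and $\psi(z)=2\lambda|z|-\lambda^2$ otherwise. By convexity, the terms
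$$\psi(Z_{t_i})-\psi(Z_{t_{i-1}})-\nabla\psi(Z_{t_{i-1}})\cdot(Z_{t_i}-Z_{t_{i-1}})$$
are nonnegative. On $\mathcal G$ they equal the squared increments. Their expected sum is at most $\mathbb E\psi(Z_T)\le2\lambda\mathbb E|Z_T|\le2L^2/A^2$. □

### 4.2 Grids and random supports

**Theorem 9.**

*(i) Let $S=b\mathbb Z^d\cap\Xi$ with $b$ sufficiently small. Then $\mathbb H_T(S)\gtrsim\sqrt b$ for all $T\ge1/b$.*

*(ii) Let $S$ consist of $N$ independent uniform points of $\Xi$, with $N$ sufficiently large. With probability at least $1-1/N$,*
$$\mathbb H_T(S)\gtrsim N^{-1/(2d-1)}(\log N)^{-1/2}\qquad\text{for all }T\ge N.$$

*Proof.* By monotonicity, in each part it suffices to treat one horizon below the stated threshold. Take $g_t=\pm L$, and suppose that an $S$-valued $Y$ satisfies (15). On $\mathcal G$ we have $L/2\le|\Delta Y^1_t|\le3L/2$.

Part (i). Choose $T=\lceil1/(100b)\rceil$, so that $L\asymp\sqrt b$, and the constant slope $m=b/(2L)$. On $\mathcal G$, the number $m|\Delta Y^1_t|$ lies in $[b/4,3b/4]$, whereas $\Delta Y^2_t\in b\mathbb Z$. Hence $|\Delta Z_t|\ge b/4$ for every $t$. Lemma 8 gives $Tb^2\lesssim L^2/A^2$, which is false for a large constant $A$.

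Part (ii). Take slope zero and $A=4$. Put $k=\lceil2\log_2N\rceil$ and $\tau=C_1kL^2$, with $C_1$ a large constant. Join two sample points if their first coordinates differ by at most $2L$ and their remaining coordinate vectors by at most $\tau$. The expected number of self-avoiding paths with $k$ edges is at most $N(CNL\tau^{d-1})^k$.

Choose the least $T$ with $CNL\tau^{d-1}\le1/2$. Then $L\asymp(Nk^{d-1})^{-1/(2d-1)}$ and $T\le N$. With probability at least $1-1/N$ there is no such path, and we fix a sample with this property. The first coordinate then varies by less than $2kL$ within each component of the graph.

Split time into blocks of $C_2k^2$ steps. For a large constant $C_2$, the sum of the $g_t$ over a block exceeds $3kL$ in modulus with probability at least $1/2$. With probability at least $1/4$, this happens together with $\mathcal G$. In that case $Y$ changes component, so some step of the block has $|\Delta Z_t|>\tau$. Lemma 8 gives $\tau^2T/k^2\lesssim L^2$, which is false for large $C_1$. □

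### 4.3 Arbitrary supports

We now take Gaussian steps $g_t$ and the rotating slopes $m_t=t/T$. Write $\mathbb P':=\mathbb P(\cdot\mid\mathcal G)\le2\mathbb P$ and $\bar Y_t:=(Y^1_t,Y^2_t)$.

As the direction of motion rotates, motion along it produces a spread across it. This is the smoothing effect in Kolmogorov's diffusion [10]. The next lemma shows that, by Lemma 8, $Y$ cannot undo this spread at scales above $L^{3/2}$. Comparing with a Gaussian over a short window is an idea used by Fournier and Printems [4]. Since our coupling may anticipate the steps $g_t$, we make the comparison through relative entropy.

**Lemma 10.** *Assume (15), with $T$ sufficiently large. For at least three quarters of the times $t\in(T/2,T]$, every set $E\subset\mathbb R^2$ with $\mathbb P'(\bar Y_t\in E)\ge1/2$ has at least $L^{-5/2}(\log T)^{-C}$ points.*

*Proof.* We write $\operatorname{Ent}$ for Shannon entropy under $\mathbb P'$. We use the chain rule, data processing, and the bound $\operatorname{Ent}(\zeta)\lesssim1+\mathbb E'|\zeta|$ for variables $\zeta$ in $\mathbb Z$ or $\mathbb Z^2$; see [12]. On $\mathcal G$,
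$$V_t:=(Y^1_t,\ Y^2_t-m_tY^1_t)=\sum_{i\le t}g_i\,(1,m_i-m_t)+(D^1_t,\rho_t), \tag{17}$$
where $\rho_t:=D^2_t-m_tD^1_t$. Both $|D^1_t|$ and $|\rho_t|$ are at most $L$.

*Step 1: the scales.* Let $J=\lceil\log_3\log T\rceil$. For $0\le j\le J$ put
$$n_j=\big\lfloor\tfrac12T^{(1+3^{-j})/2}\big\rfloor,$$
and partition the plane into cells of width $L\sqrt{n_j}$ and height $Ln_j^{3/2}/T$. At level $J+1$, use width $L$ and the same height as at level $J$. Let $\alpha_j$ be the area of a cell of level $j$, and $[v]_j$ the cell containing $v$.

We have $n_{j+1}^3\asymp n_jT$ for $j<J$, and $n_J\asymp\sqrt T$. For every $j\le J$, the cells of level $j+1$ therefore have width at least $L$ and height comparable to $L\sqrt{n_j/T}$. Also $\alpha_0\asymp1$ and $\alpha_{J+1}\asymp L^{5/2}$. We shall prove that, on average over $t\in(T/2,T]$,
$$\operatorname{Ent}([V_t]_{j+1})-\operatorname{Ent}([V_t]_j)\ge\log(\alpha_j/\alpha_{j+1})-C. \tag{18}$$

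*Step 2: the error carries little information.* Fix $j$, and put $n=n_j$ and $r=L\sqrt{n/T}$. Let $\hat\rho_t$ be $\rho_t$ rounded to $r\mathbb Z$. Fix a residue class modulo $n$ in $\{0,\dots,T\}$, and let $\hat\rho$ be the sequence of the $\hat\rho_t$ along it.

By (16), $\rho_t-\rho_{t-n}$ differs from $Z^1_t-Z^1_{t-n}$ by at most $Ln/T$. Lemma 8 thus gives $\mathbb E'\sum|\rho_t-\rho_{t-n}|^2\lesssim L^2$ along the class. By Cauchy–Schwarz,
$$\mathbb E'\sum|\rho_t-\rho_{t-n}|/r\lesssim T/n.$$
The first term of the sequence has $|\rho_t|/r\le\sqrt{T/n}$. Encoding $\hat\rho$ by its first term and its increments, we obtain $\operatorname{Ent}(\hat\rho)\lesssim T/n$.

For $t\ge n$ in the class, let $\mathcal H_t=\sigma(\hat\rho,g_1,\dots,g_{t-n})$. Let $k_t$ be the expected relative entropy of the $\mathbb P'$-law of $(g_{t-n+1},\dots,g_t)$ given $\mathcal H_t$, with respect to its original Gaussian law. The chain rule gives
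$$\sum k_t\le\log2+\operatorname{Ent}(\hat\rho)\lesssim T/n.$$
Summing over the $n$ classes,
$$\sum_{t=n}^Tk_t\lesssim T. \tag{19}$$

*Step 3: the gain at one scale.* Consider the block sum
$$B:=\sum_{t-n<i\le t}g_i\,(1,m_i-m_t).$$
By (17), $V_t$ equals $B$, plus an $\mathcal H_t$-measurable vector, plus an error of at most a constant number of cells of level $j+1$.

Under the Gaussian law, the covariance of $B$ has determinant $L^4n^2(n^2-1)/(12T^2)\asymp\alpha_j^2$. Every translate of a cell of level $j+1$ therefore has Gaussian probability $O(\alpha_{j+1}/\alpha_j)$. By data processing,
$$\operatorname{Ent}([V_t]_{j+1}\mid\mathcal H_t)\ge\log(\alpha_j/\alpha_{j+1})-C-k_t.$$
The standard deviations of the coordinates of $B$ are at most the sides of a cell of level $j$. Since $\mathbb P'\le2\mathbb P$, this gives $\operatorname{Ent}([V_t]_j\mid\mathcal H_t)\le C$. A cell of level $j+1$ meets at most four cells of level $j$. Consequently
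$$\begin{aligned}\operatorname{Ent}([V_t]_{j+1})-\operatorname{Ent}([V_t]_j)&\ge\operatorname{Ent}([V_t]_{j+1}\mid[V_t]_j)-\log4\\&\ge\operatorname{Ent}([V_t]_{j+1}\mid\mathcal H_t)-\operatorname{Ent}([V_t]_j\mid\mathcal H_t)-\log4.\end{aligned}$$
Together with (19), this proves (18).

*Step 4: conclusion.* The square $[-2,2]^2$ contains $V_t$ and meets $K_0\asymp L^{-5/2}$ cells of level $J+1$. Summing (18) over $j$ shows that the nonnegative deficits $\log K_0-\operatorname{Ent}([V_t]_{J+1})$ have average $O(J)$. So they are $O(J)$ for three quarters of the times.

If $\mathbb P'(\bar Y_t\in E)\ge1/2$ and $|E|\le K_0$, then
$$\operatorname{Ent}([V_t]_{J+1})\le\log2+\tfrac12\log(|E|K_0).$$
At the times just selected, it follows that $|E|\ge K_0e^{-CJ}$. □

**Theorem 11 (Lower bound for every support).** *Let $d\ge2$ and let $N$ be sufficiently large. Every $S\subset\Xi$ with at most $N$ points satisfies*
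$$\mathbb H_T(S)\ge N^{-4/(4d+3)}(\log N)^{-C}\qquad\text{for all }T\ge N.$$

*Proof.* Let $A$ be a large constant, and suppose that $\mathbb H_T(S)<L/(10A)$ for some large $T$. The test martingale moves in a plane. By averaging, we can choose $M_0$ so that $O(NL^{d-2})$ points of $S$ lie within distance $L$ of this plane. Let $S'$ be their projection to the first two coordinates, and put $N'=|S'|$. Choose an $S$-valued $Y$ satisfying (15). On $\mathcal G$, the process $\bar Y$ stays in $S'$.

Call step $t\in(T/2,T]$ *regular* if

(a) $3L/A\le|g_t|\le AL$;

(b) $|\Delta Z_t|\le L/\sqrt T$;

(c) at most $A^4N'L^2$ points of $S'$ lie within $2AL$ of $\bar Y_t$.

Condition (a) fails with $\mathbb P'$-probability $O(1/A)$. By Lemma 8, (b) fails with probability $O(A^{-2})$ on average over $t$. For $t>T/2$, the planar Gaussian walk (14) without suppression has density $O(1)$. The expected number of points counted in (c) is thus $O(A^2N'L^2)$, and (c) fails with probability $O(A^{-2})$.

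Fix $A$ so large that three quarters of the steps in $(T/2,T]$ are regular with probability at least $1/2$. At least $T/4$ times then have both this property and the one in Lemma 10. At each of them, regular steps realize at least $L^{-5/2}(\log T)^{-C}$ different pairs $(\bar Y_t,\bar Y_{t-1})$.

On $\mathcal G$, a regular step has length at most $2AL$ and satisfies $|\Delta Y^1_t|\ge L/A$. By (b), its slope is within $A/\sqrt T$ of $t/T$. A given pair therefore occurs at $O(\sqrt T)$ times. By (c), only $O(N'^2L^2)$ pairs can occur at all. Counting pairs with their times gives
$$T\,L^{-5/2}(\log T)^{-C}\lesssim\sqrt T\,N'^2L^2.$$
Since $\sqrt T\asymp1/L$, we find $N'\gtrsim L^{-11/4}(\log T)^{-C}$. Hence
$$N\gtrsim L^{-(4d+3)/4}(\log T)^{-C}.$$
This fails for $T=\lceil N^{8/(4d+3)}(\log N)^{C'}\rceil$ when $C'$ is large. For this horizon, therefore, $\mathbb H_T(S)\ge L/(10A)$. The horizon is at most $N$, and monotonicity completes the proof. □

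The count explains the planar exponent. Accuracy $L$ requires about $L^{-5/2}$ short transitions in each of $L^{-1}$ directions, while $N$ points offer only about $N^2L^2$ usable transitions.

Lemma 10 does not use a common support. In the plane it also shows that supports of $N$ points that vary with the stage, and are tailored to the martingale, cannot achieve an exponent above $2/5$.

## 5 The distributionally robust optimization problem

Let the decision $x\in X$ be taken before the process is observed, and consider
$$\vartheta:=\inf_{x\in X}\sup_{P\in\mathcal C^T}\mathbb E_P[f(x,\xi)],\qquad\vartheta_S:=\inf_{x\in X}\sup_{P\in\mathcal C^T_S}\mathbb E_P[f(x,\xi)].$$

**Theorem 12.** *Let $(X,f)$ range over the problems for which $\vartheta$ is finite and each $f(x,\cdot)$ is 1-Lipschitz for the metric $\max_t|\xi_t-\xi'_t|$. Then*
$$\sup_{(X,f)}(\vartheta-\vartheta_S)=\mathbb H_T(S).$$
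*In particular, for $d=2$ and sufficiently large $N$,*
$$N^{-4/11}(\log N)^{-C}\ \le\ \inf_{|S|\le N}\ \sup_T\ \sup_{(X,f)}(\vartheta-\vartheta_S)\ \le\ CN^{-4/11}\log N.$$

*Proof.* The Lipschitz condition gives $0\le\vartheta-\vartheta_S\le\mathbb H_T(S)$. Conversely, $\mathcal C^T_S$ is a polytope. The Kantorovich–Rubinstein and minimax theorems give
$$\inf_{Q\in\mathcal C^T_S}\mathsf{dl}_K(P,Q)=\sup_f\Big(\mathbb E_P[f]-\max_{Q\in\mathcal C^T_S}\mathbb E_Q[f]\Big),$$
where $f$ ranges over the 1-Lipschitz costs that do not depend on $x$. Taking the supremum over $P\in\mathcal C^T$ proves the identity. The two bounds are Theorems 11 and 7. □

## 6 Summary and future work

For martingale ambiguity sets in dimension at least two, no choice of a common support retains the one-stage rate of [13] uniformly in the horizon. The covering radius no longer determines the order of the error: grids, random samples and Farey supports have three different exponents in the plane. The last of these, $4/11$, is optimal.

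We have not determined the logarithmic factors, the optimal exponent for $d\ge3$, or the rate for problems with recourse. The last question needs a different construction, because the coupling in Theorem 2 lets the discrete process carry information about the future of the original one.
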